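# On the degree of polynomial inversions of the Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be square integrable against $e^{-\lambda x}$ on $(0,\infty)$ for every $\lambda>0$. The Laguerre inversion formula of Papadatos (2022) recovers $u$ from its Laplace transform, and its $N$-th partial sum is the best polynomial of degree $N$ for one value of $\lambda$, chosen in advance. We determine the degree that a single polynomial needs, in the worst case over $u$, to match the best degree-$N$ error for all $\lambda$ in a fixed interval $[\lambda_1,\lambda_2]$. The threshold is

$$\frac{4}{\pi^2}\Big(\frac{\lambda_2}{\lambda_1}-1\Big)^2N\log^2N .$$

Suppose the degree is $\theta^2$ times this quantity. If $0<\theta<1$, an explicit example, depending on $N$, forces every polynomial to lose a factor $\exp(N^{1-\theta+o(1)})$ at one of the two end points, and the exponent $1-\theta$ is exact. If $\theta>1$, a linear formula in the derivatives of the transform at one point loses only a factor $1+o(1)$. The same holds for best unbiased estimators in gamma models of any fixed shape.

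## 1 Introduction

The Laplace transform of a function $u:(0,\infty)\to\mathbb R$ is

$$\phi(\lambda)=\int_0^\infty e^{-\lambda x}u(x)\,dx .$$

Suppose that $u\in L^2(e^{-\lambda x}dx)$ for all $\lambda>0$. Starting from a problem of unbiased estimation, Papadatos (2022) showed that, for any fixed $\lambda_0>0$,

$$u(x)=\sum_{n=0}^\infty\frac{\Phi^{(n)}(0)}{n!}L_n(\lambda_0x),\qquad \Phi(y)=\frac{\lambda_0}{1-y}\,\phi\Big(\frac{\lambda_0}{1-y}\Big),\tag{1.1}$$

where the $L_n$ are the Laguerre polynomials. The series converges in $L^2(e^{-\lambda x}dx)$ for $\lambda\ge\lambda_0$. Inversions of this type go back to Tricomi (1935), Widder (1935) and Weeks (1966). Papadatos points to the polynomial form of the approximants as a possible advantage over the Bromwich and Post–Widder formulae, and he raises the question of the degree of approximation.

The partial sums of (1.1) are optimal at $\lambda=\lambda_0$. In the statistical problem, however, $\lambda$ is the unknown parameter. One would therefore like a polynomial that is nearly optimal for a whole range of values of $\lambda$. The present work determines how far (1.1) can be improved in this direction, by any method whatever.

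Earlier work on the scale, such as Weideman (1999) and Hu and Yu (2026), concerns the choice of one good value. Near-best polynomial operators and localized kernels for Laguerre expansions have been constructed with the exponential factor of the weight held fixed; see Ivanov *et al* (2010) and Occorsio and Themistoclakis (2024). Simultaneous near-best approximation in two norms is familiar in interpolation theory, and for Hardy spaces it costs only a constant factor; see Pisier (1992).

The closest relative of our logarithm is the factor $\log n$ in the Markov inequality for the weight $e^{-|x|}$, due to Nevai and Totik (1986); see also Bizeul and Klartag (2025). The connection is that the minimum of two exponential weights has a corner of the same kind. We know of no earlier determination of the degree needed in the present problem, even in order of magnitude.

Section 2 contains the lower bound and the matching construction. Section 3 shows that a polynomial inversion formula can be asymptotically optimal for all $\lambda>0$ at once if and only if its degree, divided by $N\log^2N$, tends to infinity.

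## 2 On approximating the best unbiased estimator for several values of the scale parameter

### 2.1 Preliminaries and an approximation problem

Fix $a>0$ and put $d\nu=x^{a-1}dx$. Let $L^2(\lambda)$ be the space with norm

$$\|u\|_\lambda=\Big(\int_0^\infty|u(x)|^2e^{-\lambda x}\,d\nu\Big)^{1/2},$$

and let $L_0^2=\bigcap_{\lambda>0}L^2(\lambda)$. These norms decrease as $\lambda$ increases. Functions are real unless stated otherwise. In this section $\phi(\lambda)=\int e^{-\lambda x}u\,d\nu$, which is the Laplace transform of $u$ when $a=1$.

Let $\Pi_N$ denote the polynomials of degree at most $N$, and set

$$E_N(u;\lambda)=\min_{p\in\Pi_N}\|u-p\|_\lambda .$$

We write $L_n$ for the generalized Laguerre polynomial $L_n^{(a-1)}$. The following facts are in Szegő (1975, Chapter V). The polynomials $L_n(\lambda x)$ form a complete orthogonal system in $L^2(\lambda)$, with squared norms $\lambda^{-a}\Gamma(n+a)/n!$. They satisfy $xL_n''+(a-x)L_n'+nL_n=0$ and

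$$\sum_{n=0}^\infty L_n(x)w^n=(1-w)^{-a}\exp\Big(-\frac{xw}{1-w}\Big),\qquad|w|<1.\tag{2.1}$$

If $X$ has the gamma distribution $\Gamma(a,\lambda)$ and $u\in L_0^2$, then $u(X)$ is the uniformly minimum variance unbiased estimator (UMVUE) of its expectation. Papadatos (2022) expresses its variance as $\sum_{n\ge1}\beta_n(\lambda)^2$, where the $\beta_n(\lambda)$ are the orthonormal Laguerre coefficients of $u$. In this notation,

$$\frac{\lambda^a}{\Gamma(a)}E_N(u;\lambda)^2=\sum_{n>N}\beta_n(\lambda)^2.\tag{2.2}$$

This is the gap between the variance and the $N$-th Bhattacharyya bound; compare Blight and Rao (1974).

**Problem 1.** Let $0<\lambda_1<\lambda_2$. How large must $M\ge N$ be so that, for every $u\in L_0^2$, one polynomial $p\in\Pi_M$ has error $\|u-p\|_\lambda$ at most a constant times $E_N(u;\lambda)$ for all $\lambda\in[\lambda_1,\lambda_2]$?

The best constant in Problem 1 is

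$$K(N,M)=\sup_{u\in L_0^2\setminus\Pi_N}\ \inf_{p\in\Pi_M}\ \sup_{\lambda_1\le\lambda\le\lambda_2}\frac{\|u-p\|_\lambda}{E_N(u;\lambda)} .$$

Here $p$ may depend on $u$ in an arbitrary way. We also consider the less demanding version in which only the end points count:

$$\rho_{N,M}(u)=\inf_{p\in\Pi_M}\max_{i=1,2}\frac{\|u-p\|_{\lambda_i}}{E_N(u;\lambda_i)},\qquad K_2(N,M)=\sup_{u\in L_0^2\setminus\Pi_N}\rho_{N,M}(u).$$

We have $K\ge K_2\ge1$, the last inequality by the choice $u(x)=L_{M+1}(\lambda_1x)$.

### 2.2 Results

Throughout, $a,\lambda_1,\lambda_2$ are fixed, and

$$\kappa=\frac4{\pi^2}\Big(\frac{\lambda_2}{\lambda_1}-1\Big)^2,\qquad\tau=\sqrt{\frac M{\kappa N}} .\tag{2.3}$$

**Theorem 2.1.** *For every $\gamma>1$ there are positive constants $c,C,N_0$ such that*

$$K_2(N,M)\ge N^{-C}\exp\big(cNe^{-\gamma\tau}\big)\qquad\text{whenever }N_0\le N\le M\le N^2 .$$

**Theorem 2.2.** *Let $0<\gamma<1$, and let $M=M_N$ satisfy $M/N\to\infty$. There exist a point $\lambda_*>\lambda_2$, numbers $\eta_N\to0$ and, for all large $N$, polynomials $P_{N,0},\dots,P_{N,M}\in\Pi_M$, such that*

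$$T_Nu=\sum_{j=0}^M\phi^{(j)}(\lambda_*)P_{N,j}\tag{2.4}$$

*satisfies*

$$\|u-T_Nu\|_\lambda\le\Big(1+\eta_N\exp\big(3Ne^{-\gamma\tau}\big)\Big)E_N(u;\lambda)\tag{2.5}$$

*for all $\lambda\in[\lambda_1,\lambda_2]$ and all $u\in L^2(\lambda)$.*

Together these bounds solve Problem 1.

**Theorem 2.3.** *Let $M\sim\theta^2\kappa N\log^2N$ as $N\to\infty$, with $\theta>0$ fixed.*

(i) *If $\theta<1$, then both $K(N,M)$ and $K_2(N,M)$ are of the form $\exp(N^{1-\theta+o(1)})$.*

(ii) *If $\theta>1$, then $K(N,M)\to1$.*

**Example 1.** Suppose that the parameter is known to within a factor of two, so that $\lambda_2=2\lambda_1$. We wish to replace the UMVUE by a polynomial $p(X)$ whose mean squared distance from it is comparable to (2.2) over this range. With degree $N$, or any fixed multiple of $N$, Theorem 2.1 shows that the worst-case loss is at least $e^{cN}$. The loss disappears at degree $(4/\pi^2+\varepsilon)N\log^2N$, and it is still larger than every power of $N$ at degree $(4/\pi^2-\varepsilon)N\log^2N$. The constant does not involve $a$, so it is the same for every fixed sample size.

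### 2.3 Proofs

After rescaling $x$, we may take $\lambda_1=1$ and $\lambda_2=r>1$. Put

$$\mu=\frac{r+1}2,\qquad W=\frac{r-1}2,\qquad\text{so that}\qquad\kappa=\frac{16W^2}{\pi^2},\quad\tau=\frac\pi{4W}\sqrt{\frac MN}.$$

The letters $c,C,\delta$ denote positive constants that may change from line to line. They depend only on $a$, $r$ and the fixed auxiliary parameters.

We begin with four lemmas. The first two are standard growth estimates, proved here in the form we need. Put $J(w)=(1+w)/(1-w)$. This map sends the disc $|w|\le e^{-t}$ onto the disc with centre $\coth t$ and radius $1/\sinh t$, whose real diameter is $[\tanh\frac t2,\coth\frac t2]$.

**Lemma 2.1.** *Let $\lambda\in\{1,r\}$ and $M\ge2$, and let $P$ be a complex polynomial of degree at most $M$. For $\Re\zeta>0$,*

$$|P(\zeta)|\le M^C\|P\|_\lambda\exp\Big(\frac{\lambda\Re\zeta}2+|\Im\zeta|\sqrt{\frac{\lambda M}{\Re\zeta}}\Big).$$

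**Proof.** By scaling, take $\lambda=1$. For $|w|=e^{-t}$,

$$\Re\frac{-\zeta w}{1-w}=\Re\frac{\zeta(1-J(w))}2\le\frac{\Re\zeta}2+\frac{|\zeta|-\Re\zeta\cosh t}{2\sinh t}\le\frac{\Re\zeta}2+\frac{(\Im\zeta)^2}{4t\,\Re\zeta}.$$

Cauchy's estimate in (2.1) gives, for $n\le M$,

$$|L_n(\zeta)|\le(1-e^{-t})^{-a}\exp\Big(Mt+\frac{\Re\zeta}2+\frac{(\Im\zeta)^2}{4t\,\Re\zeta}\Big).$$

Take $t=1/M+|\Im\zeta|/(2\sqrt{M\Re\zeta})$. The Laguerre coefficients of $P$ have absolute sum at most $M^C\|P\|_1$, and the result follows. ∎

**Lemma 2.2.** *For $P\in\Pi_n$, $\lambda\ge1$ and $j=0,1,\dots$,*

$$\|x^jP\|_\lambda\le\big(4(n+j)+2a\big)^j\|P\|_\lambda .$$

**Proof.** In the orthonormal Laguerre basis of $L^2(1)$, multiplication by $x$ is tridiagonal. Its diagonal entries are $2i+a$ and its off-diagonal entries are $\sqrt{(i+1)(i+a)}$. Hence $\|xP\|_1\le(4n+2a+1)\|P\|_1$. Now iterate and rescale. ∎

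**Lemma 2.3.** *Fix $\varepsilon>0$ and $\sigma\ge\mu$. If $P$ is a polynomial with $(1+\varepsilon)\mu\deg P\le M$, then*

$$E_M(e^{-\sigma x}P;1)\le Ce^{-\delta M}\|P\|_\mu .$$

**Proof.** We may assume $M\ge2$. By (2.1),

$$e^{-\sigma x}L_n(\mu x)=\frac1{2\pi i}\oint_{|w|=e^{-t}}\frac{e^{-sx}\,dw}{(1-w)^aw^{n+1}},\qquad s=\sigma+\frac{\mu w}{1-w}.$$

Put $v=s/(1+s)$ and $b=2\sigma+1-\mu>1$. Then $J(v)=2s+1=b+\mu J(w)$. Define $t'>0$ by

$$\coth\frac{t'}2=b+\mu\coth\frac t2 .$$

Comparing the real diameters of the discs, we get $|v|\le e^{-t'}$. By (2.1) again, $e^{-sx}=(1-v)^a\sum_iL_i(x)v^i$. Therefore

$$E_M\big(e^{-\sigma x}L_n(\mu x);1\big)\le C_tM^Ce^{tn-t'M}.$$

Since $t'/t\to1/\mu$ as $t\to0$, we can fix $t$ with $t'>t/((1+\varepsilon)\mu)$. The bound is then exponentially small in $M$, uniformly in $n\le\deg P$. Expanding $P$ in the polynomials $L_n(\mu x)$ completes the proof. ∎

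Let $U_t$ be the operator on $L^2(\mu)$ that multiplies $L_n(\mu x)$ by $\cos(t\sqrt n)$. Estimating functions of an operator through its wave equation is the method of Cheeger *et al* (1982). We use it in the following form.

**Lemma 2.4.** *Let $\varphi$ be a bounded real Lipschitz function with $\sqrt{x/\mu}\,|\varphi'(x)|\le B$ a.e. Then, in the operator norm of $L^2(\mu)$,*

$$\|e^\varphi U_te^{-\varphi}-U_t\|\le B|t|\,e^{1+B|t|}.$$

**Proof.** Let $\varrho=x^{a-1}e^{-\mu x}$. For a polynomial $P$, put $v(t,\cdot)=\int_0^tU_sP\,ds$. This is a polynomial in $x$, and the Laguerre equation gives $\varrho v_{tt}=(x\varrho v_x/\mu)_x$. Define

$$\mathcal E(t)=\int_0^\infty\Big(v_t^2+\frac x\mu v_x^2\Big)e^{2\varphi}\varrho\,dx .$$

Integration by parts, with vanishing boundary terms, yields

$$|\mathcal E'(t)|=\Big|4\int_0^\infty\varphi'\frac x\mu v_xv_te^{2\varphi}\varrho\,dx\Big|\le2B\,\mathcal E(t).$$

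Hence $\|e^\varphi U_tP\|_\mu\le e^{B|t|}\|e^\varphi P\|_\mu$. By density this holds on all of $L^2(\mu)$.

On the complexified space consider the entire function $z\mapsto e^{z\varphi}U_te^{-z\varphi}$. Multiplication by $e^{i(\Im z)\varphi}$ is unitary, so the preceding bound, applied to $(\Re z)\varphi$, shows that its norm is at most $e^{B|t||\Re z|}$. Cauchy's estimate on circles of radius $1/(B|t|)$ bounds its derivative on $[0,1]$ by $B|t|e^{1+B|t|}$. ∎

#### Proof of Theorem 2.1

We construct a polynomial $F$ that grows like $e^{x/2}$ just before a point $x_0\approx4N$ and like $e^{rx/2}$ just after it. The example is $F$ cut off at $x_0$. For a good approximant $p$, the quotient $p/F$ must pass very quickly from $1$ to $0$, and this forces a high degree.

Fix $0<\varepsilon<\min(W,1/4)$ so small that

$$(1-\varepsilon)\sqrt{1-4\varepsilon}\ge1/\gamma .\tag{2.6}$$

Throughout the proof $N$ is large.

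*Step 1: the example.* Let $n=\lfloor(1-2\varepsilon)N\rfloor$ and $k=\lfloor\varepsilon N\rfloor$. We use two classical facts about the Hermite polynomial $H_{2n}$; see Szegő (1975, §§6.32, 7.6). Its largest zero is asymptotic to $\sqrt{4n}$, and the successive maxima of $|H_{2n}(t)|e^{-t^2/2}$ on $t\ge0$ increase. So the global maximum is attained at a point $t_*$ beyond the largest zero. The equation $y''+(4n+1-t^2)y=0$ for the Hermite function gives $t_*^2\le4n+1$, and thus $t_*^2\sim4n$.

With $\mathcal T_k$ the Chebyshev polynomial of the first kind, put

$$Y=\frac{t_*^2}{1+\varepsilon},\qquad g(x)=H_{2n}\big(\sqrt{(1+\varepsilon)x}\big)\,\mathcal T_k\Big(\frac{2x}Y-1\Big).$$

Then $g$ is a polynomial of degree $n+k$ with all its zeros in $(0,Y)$, and

$$|g(x)|\le g(Y)e^{(1+\varepsilon)(x-Y)/2},\qquad0\le x\le Y.\tag{2.7}$$

On $(Y,\infty)$ the function $g'/g$ is decreasing. Writing $2x/Y-1=\cosh s$, we have

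$$\frac{k\tanh ks}{\sqrt{x(x-Y)}}\le\frac{g'(x)}{g(x)}\le\frac N{x-Y}.$$

The left side exceeds $\mu/2$ at $x=(1+\delta)Y$ for a small fixed $\delta$. Hence there is a unique $x_0>Y$ with $g'(x_0)/g(x_0)=\mu/2$, and $d=x_0-Y$ satisfies $cN\le d\le2N$.

Next define

$$\Omega(z)=\prod_{j=1}^\ell\Big(1-\frac{iWz}{\pi j}\Big),\qquad\ell=\Big\lfloor\min\Big(\varepsilon N,\frac{\pi\varepsilon^2d}{16W}\Big)\Big\rfloor .$$

Note that $\ell\ge cN$, and that $|\Omega(z)|\ge1$ when $\Im z\ge0$. For real $y$, Euler's product for $\sinh(Wy)/(Wy)$ gives

$$\frac{e^{W|y|}}{1+2W|y|}\exp\Big(-\frac{W^2y^2}{\pi^2\ell}\Big)\le|\Omega(y)|^2\le e^{W|y|}.\tag{2.8}$$

From $\log(1+t)\le\sqrt t$ we also obtain

$$\log|\Omega(y)|\le2\sqrt{W|y|\ell/\pi}\le\varepsilon|y|/2,\qquad|y|\ge d.\tag{2.9}$$

The example is the complex-valued function

$$u=F\,\mathbf 1_{(0,x_0)},\qquad F(x)=\frac{g(x)}{g(x_0)}\,\Omega(x-x_0).\tag{2.10}$$

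The degree of $F$ is $n+k+\ell\le N$. The real and imaginary parts of $u$ belong to $L_0^2$, and neither is a polynomial.

*Step 2: the errors of degree $N$.* By concavity of $\log g$, we have $g(x_0+y)\le g(x_0)e^{\mu y/2}$ for $y\ge-d$. Since $1+\varepsilon<\mu$, (2.7) then gives $|g(x_0+y)|\le g(x_0)e^{(1+\varepsilon)y/2}$ for $-x_0\le y\le-d$. Combining these with (2.8) and (2.9), and using $\mu-W=1$ and $\mu+W=r$, we get

$$|F(x_0+y)|\le\begin{cases}e^{y/2},&-x_0\le y\le0,\\ e^{ry/2},&0\le y\le d,\\ e^{(\mu+\varepsilon)y/2},&y\ge d.\end{cases}$$

As $\mu+\varepsilon<r$, it follows that

$$E_N(u;1)\le\|u\|_1\le N^Ce^{-x_0/2},\qquad E_N(u;r)\le\|u-F\|_r\le N^Ce^{-rx_0/2},$$

where complex polynomials are allowed in $E_N$.

Let $\Lambda>\max\{1,\rho_{N,M}(\Re u),\rho_{N,M}(\Im u)\}$. Squared errors add over real and imaginary parts. So there is a complex polynomial $p$ of degree at most $M$ with $\|u-p\|_\lambda\le\Lambda E_N(u;\lambda)$ for $\lambda=1,r$. By the triangle inequality,

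$$\|p\|_1\le\Lambda N^Ce^{-x_0/2},\qquad\|p-F\|_r\le\Lambda N^Ce^{-rx_0/2}.\tag{2.11}$$

It suffices to bound $\Lambda$ from below.

*Step 3: the quotient $p/F$.* All zeros of $g$ are at distance at least $d$ from $x_0$. Hence

$$\log\frac{g(x_0+z)}{g(x_0)}=\frac{\mu z}2+O\Big(\frac{|z|^2}N\Big),\qquad|z|\le d/2 .$$

Take $R=\delta N\le\min(d/2,\varepsilon N)$, and let $\Delta$ be the half-disc $\{|z|\le R,\ \Im z\ge0\}$. If $\delta$ is small enough, the last expansion and (2.8) give

$$|F(x_0+y)|\ge N^{-C}\exp\Big(\frac{\mu y+W|y|}2-\varepsilon W|y|\Big),\qquad-R\le y\le R .$$

On $\Delta$ we have $|F(x_0+z)|\ge e^{-CR}$. We also have $|F'/F|(x_0+z)\le CN$ there, because every zero of $F$ is at distance at least $\min(\pi/W,d/2)$ from $x_0+\Delta$.

Put $\Xi=\sqrt{M/(x_0-2R)}$, so that $\Xi\le C\sqrt N$. Lemma 2.1 and Cauchy's estimate on circles of radius $1/N$ show that, for $\deg P\le M$, $\lambda\in\{1,r\}$ and $z\in\Delta$,

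$$|P(x_0+z)|+|P'(x_0+z)|\le N^C\|P\|_\lambda\exp\Big(\frac{\lambda(x_0+\Re z)}2+\sqrt\lambda\,\Xi\,\Im z\Big).$$

Apply this to $p$ with $\lambda=1$ and to $p-F$ with $\lambda=r$, and use (2.11). Set

$$f(z)=\frac{p(x_0+z)}{F(x_0+z)},\qquad W'=(1-\varepsilon)W,\qquad\Lambda_1=\Lambda N^C .$$

The function $f$ is holomorphic near $\Delta$, and for suitable constants $C$ and $C_1$,

$$\begin{aligned}|f(y)|+|f'(y)|&\le\Lambda_1e^{-W'|y|},&&0\le y\le R,\\ |f(y)-1|+|f'(y)|&\le\Lambda_1e^{-W'|y|},&&-R\le y\le0,\\ |f'(z)|&\le\Lambda_1e^{\Xi\Im z+C_1R},&&z\in\Delta .\end{aligned}\tag{2.12}$$

*Step 4: the maximum principle.* Write $z=i|z|e^{i\alpha}$ with $|\alpha|\le\pi/2$, and define

$$h(z)=\Xi\,\Im z-\frac{2W'}\pi\Big(\Im z\,\log\frac R{|z|}+|z|\,\alpha\sin\alpha\Big)+(C_1+W')R\cdot\frac2\pi\arg\frac{R+z}{R-z}.$$

The expression in large parentheses equals $-\Re[\zeta\log(\zeta/R)]$ with $\zeta=-iz$. So $h$ is bounded and harmonic inside $\Delta$, and it is continuous up to the boundary except at $\pm R$. On the diameter it equals $-W'|z|$, and on the arc it is at least $\Xi\Im z+C_1R$. By (2.12) and the maximum principle for subharmonic functions, $|f'|\le\Lambda_1e^h$ inside $\Delta$.

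For $|z|\le R/2$, the last term of $h$ is at most $C_2\Im z$, where $C_2=2(C_1+W')$. Choose

$$R_0=\frac R2\exp\Big(-\frac\pi{2W'}(\Xi+C_2+1)\Big).$$

On the semicircle $|z|=R_0$ in $\Delta$ we then have

$$h(z)\le-R_0\Big(\cos\alpha+\frac{2W'}\pi\alpha\sin\alpha\Big)\le-cR_0 .$$

Integrating $f'$ along this semicircle and using (2.12) at its ends, we obtain

$$1\le|f(R_0)|+|f(-R_0)-1|+|f(R_0)-f(-R_0)|\le\Lambda_1(2+\pi R_0)e^{-cR_0}.$$

Thus $\Lambda\ge N^{-C}e^{cR_0}$.

Finally, $x_0-2R\ge Y-2\varepsilon N\ge4(1-4\varepsilon)N$. By (2.6) this gives $\pi\Xi/(2W')\le\gamma\tau$. Hence $R_0\ge cNe^{-\gamma\tau}$, and the theorem follows. ∎

#### Proof of Theorem 2.2

Fix $0<\varepsilon\le1/3$ with

$$(1+\varepsilon)^3(1+3\varepsilon)\gamma^2<1,\tag{2.13}$$

and put

$$x_i=4(1+i\varepsilon)N\quad(i=1,2,3),\qquad A=\max(1,Ne^{-\gamma\tau}).$$

Note that $\tau\to\infty$ and $x_3\le8N$. All estimates below hold for large $N$, uniformly in $\lambda\in[1,r]$.

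*Step 1: a summation method at the middle scale.* Define

$$\varphi(x)=\frac{\mu-\lambda}2\min(x,x_3),\qquad[g]_\lambda=\|e^\varphi g\|_\mu .$$

The weight of the norm $[\,\cdot\,]_\lambda$ agrees with that of $\|\cdot\|_\lambda$ on $(0,x_3]$. We have $|\varphi|\le2rN$, and Lemma 2.4 applies with $B=\frac W2\sqrt{x_3/\mu}$. Put

$$G=\frac{2(1+\varepsilon)}\pi\big(\gamma\tau+\sqrt\tau\big),\qquad D=\sqrt\tau,\qquad H=G+D+\frac{\sqrt N}B .$$

Let $Z$ and $Z'$ be independent random variables. Here $Z'$ is uniform on $[-D,D]$, and $Z$ has density proportional to

$$\exp\Big(-A\cosh\frac{\pi z}{2(1+\varepsilon)}\Big).$$

The integral of this function is at least $e^{-3A}$, since $\cosh(\pi/2)<3$. Moving the line of integration to $\Im z=\pm(1+\varepsilon/2)$ gives

$$|\mathbb E\,e^{itZ}|\le Ce^{3A}e^{-(1+\varepsilon/2)|t|}.\tag{2.14}$$

Splitting the exponent of the density into two equal halves gives

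$$\Pr(|Z|>G)\le Ce^{3A}\exp\Big(-\frac A2\cosh\frac{\pi G}{2(1+\varepsilon)}\Big)\le Ce^{3A}\exp\Big(-\frac N4e^{\sqrt\tau}\Big).\tag{2.15}$$

By Fourier inversion,

$$m(\xi):=\Pr\big(|\xi+Z+Z'|\le H\big)=\int_{\mathbb R}\frac{\sin Ht}{\pi t}\,\frac{\sin Dt}{Dt}\,\mathbb E\,e^{itZ}\,\cos(\xi t)\,dt .$$

Let $V_0$ be the operator that multiplies $L_n(\mu x)$ by $m(\sqrt n/B)$. It is given by the same integral with $U_{t/B}$ in place of $\cos(\xi t)$. Lemma 2.4, (2.14) and the inequality $|\sin s/s|\le|s|^{-1/2}$ imply that, on $L^2(\mu)$,

$$\|e^\varphi V_0e^{-\varphi}-V_0\|\le Ce^{3A}\int_{\mathbb R}\frac{e^{-\varepsilon|t|/2}}{\sqrt{D|t|}}\,dt\le Ce^{3A}\tau^{-1/4}.$$

Also $\|I-V_0\|\le1$ on $L^2(\mu)$, because $0\le m\le1$.

Set $M'=\lfloor B^2(H+G+D)^2\rfloor$. Define $V$ by changing the multipliers of $V_0$ to $1$ for $n\le N$ and to $0$ for $n>M'$. Each multiplier changes by at most $\Pr(|Z|>G)$. So the norm of $V-V_0$ with respect to $[\,\cdot\,]_\lambda$ is at most $e^{4rN}\Pr(|Z|>G)$. Using (2.15), we conclude that

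$$[g-Vg]_\lambda\le\Lambda\,[g]_\lambda,\qquad\Lambda:=1+Ce^{3A}\tau^{-1/4}.\tag{2.16}$$

The operator $V$ does not depend on $\lambda$. It is a contraction on $L^2(\mu)$, fixes $\Pi_N$, and has range in $\Pi_{M'}$, where

$$M'\sim4B^2G^2\sim(1+\varepsilon)^2(1+3\varepsilon)\gamma^2\,\frac M\mu .\tag{2.17}$$

*Step 2: the formula.* For $i=1,2$ and $\sigma>0$, put $\bar x_i=(x_i+x_{i+1})/2$ and

$$\psi_{i,\sigma}(x)=e^{-\sigma x}\sum_{0\le j\le\sigma\bar x_i}\frac{(\sigma x)^j}{j!}\in[0,1].$$

Chernoff's bounds for the Poisson distribution give, for every $t>0$,

$$1-\psi_{i,\sigma}(x)\le e^{\sigma(x(e^t-1)-t\bar x_i)},\qquad\psi_{i,\sigma}(x)\le e^{\sigma(t\bar x_i-x(1-e^{-t}))}.$$

Take $t$ small in terms of $\varepsilon$. Then, for all $\sigma\ge\sigma_0(\varepsilon,r)$,

$$1-\psi_{i,\sigma}\le e^{-5rN}\ \text{ on }[0,x_i],\qquad\psi_{i,\sigma}(x)\le e^{-rx}\ \text{ on }[x_{i+1},\infty).\tag{2.18}$$

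Fix $\sigma\ge\max(\sigma_0,\mu)$, and set

$$\psi=\psi_{2,\sigma},\qquad\chi=\psi_{1,\sigma+\mu-1},\qquad\lambda_*=\sigma+\mu>r .$$

Let $Q$ be the orthogonal projection onto $\Pi_N$ in $L^2(\chi e^{-x}d\nu)$. Let $S$ be the orthogonal projection onto $\Pi_M$ in $L^2(1)$. Our formula is

$$T_Nu=Qu+S\Big(\psi\,V\big(\psi\,(u-Qu)\big)\Big).\tag{2.19}$$

By (2.18), it is defined for every $u\in L^2(r)$. It fixes $\Pi_N$ and has range in $\Pi_M$.

Both $\chi e^{-x}$ and $\psi e^{-\mu x}$ are equal to $e^{-\lambda_*x}$ times a polynomial of degree $O(N)$. Therefore $T_Nu$ is a linear function of the numbers

$$\int x^je^{-\lambda_*x}u\,d\nu=(-1)^j\phi^{(j)}(\lambda_*),\qquad j\le M'+O(N).$$

By (2.13) and (2.17), these indices do not exceed $M$. So $T_N$ has the form (2.4).

*Step 3: the projection $Q$.* Apply Lemma 2.2 with $j=\lfloor\varepsilon N/2\rfloor$. For $P\in\Pi_N$ it gives

$$\|P\mathbf 1_{(x_1,\infty)}\|_1\le x_1^{-j}\|x^jP\|_1\le e^{-\delta N}\|P\|_1.\tag{2.20}$$

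Together with (2.18), this implies $\|P\|_1\le2\|\chi^{1/2}P\|_1$. By (2.18) we also have $\chi e^{-x}\le e^{(\lambda-1)x_2}e^{-\lambda x}$. Hence

$$\|Qu\|_1\le2e^{(\lambda-1)x_2/2}\|u\|_\lambda\le2e^{4rN}\|u\|_\lambda.\tag{2.21}$$

*Step 4: the error.* Let $\|u\|_\lambda=1$ and $P=Qu$, and regard $\psi$ as a multiplication operator. Then

$$u-T_Nu=(I-\psi V\psi)u-(I-\psi V\psi)P+(I-S)\,\psi V\psi\,(u-P).\tag{2.22}$$

We estimate the three terms in turn.

For the first term, put $\omega(x)=\exp(\varphi(x)+(\lambda-\mu)x/2)$, so that $[g]_\lambda=\|\omega g\|_\lambda$. We have $\omega=1$ on $(0,x_3]$ and $\omega^{\pm1}\le e^{rx/2}$ everywhere. So (2.18) gives

$$|\psi\omega^{\pm1}-\psi|\le e^{-N}.\tag{2.23}$$

Let $\widetilde V=\omega V\omega^{-1}$. By (2.16), $\|I-\widetilde V\|\le\Lambda$ on $L^2(\lambda)$. Moreover,

$$I-\psi\widetilde V\psi=(1-\psi^2)+\psi(I-\widetilde V)\psi .$$

Consequently, for $\|v\|_\lambda=1$, the Cauchy–Schwarz inequality yields

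$$|\langle(I-\psi\widetilde V\psi)u,v\rangle_\lambda|\le\|\sqrt{1-\psi^2}\,u\|_\lambda\|\sqrt{1-\psi^2}\,v\|_\lambda+\Lambda\|\psi u\|_\lambda\|\psi v\|_\lambda\le\Lambda .$$

By (2.23), the operator $\psi V\psi=(\psi\omega^{-1})\widetilde V(\omega\psi)$ differs from $\psi\widetilde V\psi$ by at most $C\Lambda e^{-N}$ in norm. So the first term of (2.22) has norm at most $\Lambda(1+Ce^{-N})$.

For the second term, put $g=(1-\psi)P$. Since $VP=P$, we have $(I-\psi V\psi)P=g+\psi Vg$. Both weights $e^{-\lambda x}$ and $\omega^2e^{-\lambda x}$ are at most $e^{-x}e^{-(\lambda-1)\min(x,x_2)}$. Split the integral at $x_2$ and use (2.18), (2.20) and (2.21):

$$\max\big(\|g\|_\lambda,[g]_\lambda\big)\le\big(e^{-5rN}+e^{-(\lambda-1)x_2/2}e^{-\delta N}\big)\|P\|_1\le Ce^{-\delta N}.$$

By (2.23) and (2.16), $\|\psi Vg\|_\lambda\le2[Vg]_\lambda\le4\Lambda[g]_\lambda$. So the second term has norm at most $C\Lambda e^{-\delta N}$.

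For the third term, put $P_1=V\psi(u-P)\in\Pi_{M'}$. By (2.23) and (2.21),

$$\|P_1\|_\mu\le e^{2rN}[\psi u]_\lambda+\|P\|_1\le e^{CN}.$$

Write $\psi P_1=e^{-\sigma x}P_2$, where

$$P_2=P_1\sum_{j\le k}\frac{(\sigma x)^j}{j!},\qquad k=\lfloor\sigma\bar x_2\rfloor=o(M).$$

Lemma 2.2 gives

$$\|P_2\|_\mu\le e^{CN}\sum_{j\le k}\frac{(CM)^j}{j!}\le e^{CN}\Big(\frac{eCM}k\Big)^k=e^{o(M)}.$$

By (2.13) and (2.17), $(1+\varepsilon)\mu\deg P_2\le M$. So Lemma 2.3 applies, and

$$\|(I-S)\psi P_1\|_\lambda\le\|(I-S)\psi P_1\|_1=E_M(e^{-\sigma x}P_2;1)\le e^{-\delta M+o(M)}.$$

Adding the three estimates, we get $\|u-T_Nu\|_\lambda\le(1+o(1))\Lambda\|u\|_\lambda$ for every $u\in L^2(\lambda)$. The left side does not change when a polynomial in $\Pi_N$ is subtracted from $u$. Hence $\|u\|_\lambda$ may be replaced by $E_N(u;\lambda)$. Since $\tau\to\infty$ and $A\le1+Ne^{-\gamma\tau}$, this is (2.5). ∎

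#### Proof of Theorem 2.3

Here $\tau\sim\theta\log N$, so $Ne^{-\gamma\tau}=N^{1-\gamma\theta+o(1)}$. For (i), let $\gamma$ decrease to $1$ in Theorem 2.1 and increase to $1$ in Theorem 2.2, and use $K_2\le K$. For (ii), apply Theorem 2.2 with $1/\theta<\gamma<1$, and use $K\ge1$. ∎

## 3 An inversion formula for all values of the scale

We now take $a=1$, so that $\phi$ is the Laplace transform of $u$.

The restriction $\lambda\ge\lambda_0$ in (1.1) cannot be removed. To see this, let $\lambda<\lambda_0$ and choose $t$ with $\lambda/2<t<\lambda_0/2$. Evaluation of the Laplace transform at $t$ is a bounded functional on $L^2(\lambda)$. Its value on $L_n(\lambda_0x)$ is $(1-\lambda_0/t)^n/t$, and $|1-\lambda_0/t|>1$. By (2.1), the coefficients of $u(x)=e^{-sx}$ are proportional to $(s/(s+\lambda_0))^n$. For large $s$, the terms of (1.1) are therefore unbounded in $L^2(\lambda)$.

The results of Section 2 identify the degrees for which a polynomial inversion can keep the optimal accuracy for every $\lambda$. We regard $L_0^2$ as a Fréchet space under the norms $\|\cdot\|_\lambda$.

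**Theorem 3.1.** *Let $M_N\ge N$ be integers.*

(A) *Suppose that $M_N/(N\log^2N)\to\infty$. Then there are points $s_N>0$ and polynomials $P_{N,j}\in\Pi_{M_N}$, independent of $u$ and $\lambda$, such that*

$$u_N(x)=\sum_{j=0}^{M_N}\phi^{(j)}(s_N)P_{N,j}(x)\tag{3.1}$$

*satisfies*

$$\|u-u_N\|_\lambda\le(1+o(1))\,E_N(u;\lambda)$$

*for every $u\in L_0^2$ and every $\lambda>0$. The term $o(1)$ is uniform in $u$ and locally uniform in $\lambda$. In particular, $u_N\to u$ in every $L^2(\lambda)$.*

(B) *Suppose that $\liminf M_N/(N\log^2N)<\infty$. Take any $0<\lambda_1<\lambda_2$ for which the constant $\kappa$ in (2.3) exceeds this lower limit. Then there are $\delta>0$ and a dense $G_\delta$ set of functions $u\in L_0^2$ with the following property: for infinitely many $N$, every $p\in\Pi_{M_N}$ satisfies*

$$\|u-p\|_\lambda>\exp(N^\delta)\,E_N(u;\lambda)\qquad\text{for }\lambda=\lambda_1\text{ or for }\lambda=\lambda_2 .$$

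**Proof.** (A) For each integer $i\ge2$, apply Theorem 2.2 to the interval $[1/i,i]$ with $\gamma=1/2$. Since $\tau/\log N\to\infty$, the factor in (2.5) is at most $1+1/i$ for all $N\ge N_i$, and we may take the $N_i$ strictly increasing. Use the $i$-th formula for $N_i\le N<N_{i+1}$.

(B) Choose $\theta<1$ such that $M_N\le\theta^2\kappa N\log^2N$ for all $N$ in an infinite set $\mathcal N$. Fix $0<\delta<1-\theta$, and let

$$O_N=\{u\in L_0^2\setminus\Pi_N:\ \rho_{N,M_N}(u)>\exp(N^\delta)\}.$$

The functions $E_N(\cdot\,;\lambda_i)$ are continuous and positive off $\Pi_N$. So $\rho_{N,M_N}$ is continuous there, and $O_N$ is open. By Theorem 2.1, $O_N$ is nonempty for all large $N\in\mathcal N$.

The set $O_N$ is invariant under $u\mapsto P+tu$ for $P\in\Pi_N$ and $t\ne0$. When it is nonempty, its closure therefore contains $\Pi_N$. Polynomials are dense in $L_0^2$, because they are dense in each $L^2(\lambda)$ and the norms are monotone in $\lambda$. Hence, for each $n$, the union of the sets $O_N$ over $N\in\mathcal N$, $N\ge n$, is open and dense. By Baire's theorem, the intersection of these unions is the required set. ∎

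Formula (3.1) keeps the main features of (1.1). It is linear, it uses finitely many derivatives of $\phi$ at one real point, and for large $N$ it is exact on $\Pi_N$. The extra degree it needs cannot be avoided, since Theorem 2.1 applies to every polynomial, however it is computed. Our results concern mean square error with exact data. They do not address pointwise convergence or numerical stability, and they leave open the critical case $\theta=1$ of Theorem 2.3.

## References

1. Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.
2. Blight, B.J.N. and Rao, P.V. (1974). The convergence of Bhattacharyya bounds. *Biometrika* **61**, 137–142.
3. Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* **17**, 15–53.
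4. Hu, H. and Yu, H. (2026). Scaling optimized spectral approximations on unbounded domains: the generalized Hermite and Laguerre methods. arXiv:2602.03083.
5. Ivanov, K., Petrushev, P. and Xu, Y. (2010). Sub-exponentially localized kernels and frames induced by orthogonal expansions. *Math. Z.* **264**, 361–397.
6. Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. *Constr. Approx.* **2**, 113–127.
7. Occorsio, D. and Themistoclakis, W. (2024). De la Vallée Poussin filtered polynomial approximation on the half line. arXiv:2402.08358.
8. Papadatos, N. (2022). On the inversion of the Laplace transform. arXiv:2205.10810.
9. Pisier, G. (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.* **155**, 341–368.
10. Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
11. Tricomi, F. (1935). Trasformazione di Laplace e polinomi di Laguerre. *Rend. Accad. Naz. Lincei* (6) **21**, 232–239.
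12. Weeks, W.T. (1966). Numerical inversion of Laplace transforms using Laguerre functions. *J. ACM* **13**, 419–429.
13. Weideman, J.A.C. (1999). Algorithms for parameter selection in the Weeks method for inverting the Laplace transform. *SIAM J. Sci. Comput.* **21**, 111–128.
14. Widder, D.V. (1935). An application of Laguerre polynomials. *Duke Math. J.* **1**, 126–136.
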